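# Linear Relaxations of the Convex Quadratic Shortest Path Problem: Size, Gap, and Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rostami et al. approximate the quadratic shortest path problem with a nonnegative positive semidefinite cost matrix within a factor of $n$, the number of nodes. We show that this factor is optimal, up to a constant, for polynomial-size linear relaxations whose constraints do not depend on the costs. For large $n$ there is a series-parallel multigraph with $n$ nodes and at most $n^{10}$ arcs on which every such relaxation with $n^r$ inequalities has gap $\Omega(n/r)$, for all integers $1\le r\le n$. Conversely, $(nm)^{O(r)}$ inequalities achieve gap $2n/r$ on every graph with $m$ arcs. There are also simple acyclic graphs on which a standard semidefinite relaxation has gap at most 4, while a given polynomial number of cost-independent linear inequalities leaves gap $\Omega(n/\log^{7/2}n)$. Up to logarithmic factors, this bound survives polynomially many branchings on arcs. No complexity assumption is used.

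*Keywords:* Shortest path problem, Quadratic 0–1 optimization, Extended formulations, Semidefinite programming, Branch-and-Bound.

## 1. Introduction

The Quadratic Shortest Path Problem (QSPP) asks for an $s$–$t$ path in a directed graph whose incidence vector $x$ minimizes $x^\top Qx+c^\top x$, where $Q$ and $c$ are nonnegative. Rostami et al. [20] prove that it has no approximation algorithm unless P = NP. The *convex* QSPP, in which $Q$ is also positive semidefinite, is better behaved: discarding the off-diagonal entries of $Q$ loses at most a factor of $n$.

The same paper develops a Gilmore-Lawler bound, an iterated reformulation, a mixed integer linear program (MILP), and a Branch-and-Bound algorithm. All of these use the off-diagonal entries, and all rest on linear programming. In this paper we ask how much any method of this kind can gain over the factor $n$.

### 1.1. Applications and Related Work

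The convex QSPP models mean-variance routing with nonnegatively correlated travel times, and it is APX-hard [20]. Sharper complexity results concern the case $Q=U^\top U$ with $U\ge0$, which is the square of the $\ell_2$-shortest path problem. Makarychev, Ovsiankin and Tani [17] approximate this case within $O(\log n)$ in quasi-polynomial time. Carlson, Makarychev and Mosenzon [4] prove hardness $\Omega(\log n/(\log\log n)^2)$, assuming that NP has no subexponential-time algorithms. Our hard instances belong to this case, so our nearly linear gaps far exceed what can be expected from NP-hardness.

Hu and Sotirov study semidefinite relaxations of the QSPP [11]. They also show that the first level of the reformulation-linearization technique dominates the generalized Gilmore-Lawler bounds [12]. We know of no earlier lower bound for general linear relaxations of the convex QSPP.

Lower bounds for general linear formulations go back to Yannakakis [23]. Braun, Fiorini, Pokutta and Steurer [1] proved a gap of $n^{1/2-\epsilon}$ for the clique problem and for linear approximations of a semidefinite program. Braverman and Moitra [3] raised the clique bound to $n^{1-\epsilon}$, and Fawzi [7] treated polyhedral approximations of the semidefinite cone. The objectives in these results have coefficients of both signs, which the QSPP excludes. The recent bounds of Kothari and Lin [14] and of Pelleriti and Pokutta [19] hold for semidefinite formulations as well, so they do not separate the two kinds of relaxation.

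The closest work in method is that of Kothari, Meka and Raghavendra [15]. Building on [5, 9], they transfer Sherali-Adams lower bounds to all linear programs by approximating rectangles with sums of nonnegative local functions. We follow that strategy. Their gadget has size polynomial in the number of variables, which would cost us a polynomial factor on simple graphs. We therefore prove the approximation lemma in the form we need and pair it with a test functional whose norm does not grow with the length of the path.

### 1.2. Main Contributions

We determine the tradeoff between size and gap for linear relaxations of the convex QSPP with cost-independent constraints. On multigraphs with polynomially many arcs, size $n^{\Theta(r)}$ is necessary in the worst case, and sufficient, for gap $\Theta(n/r)$. Polynomial size thus gains only a constant over the factor $n$ of [20], where the constant depends on the degree of the polynomial. A constant gap requires size $n^{\Omega(n)}$.

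| Graph | Size | Gap | Theorem |
|---|---|---|---|
| series-parallel multigraph, $m\le n^{10}$ | $n^r$ | at least $n/(13r)$ | 3.7 |
| complete acyclic digraph | $R\ge n$ | $\Omega(n/\log^{7/2}R)$ | 3.8 |
| directed $k\times k$ grid | $R\ge k^2$ | $\Omega(k/\log^6R)$ | 3.8 |
| every graph | $(n(m+1))^{2r}$ | $2n/r$ is achievable | 4.1 |

*Table 1: Size and gap of linear relaxations, for large $n$ and integers $1\le r\le n$.*

The grids in Table 1 are the graphs of the convex test instances in [20]. On them the diagonal approximation already has factor $2k-2$.

We also show that gap $n^{1-\epsilon}$ can require $2^{\Omega(n^{2\epsilon/7})}$ linear inequalities on simple graphs where a semidefinite relaxation has gap at most 4 (Theorem 4.2). Finally, we extend the lower bound to Branch-and-Bound with an arbitrary rule for branching on arcs (Theorem 5.1).

## 2. Problem Formulation

Let $G=(V,A)$ have $n$ nodes, $m$ arcs and terminals $s\ne t$. As in [20], parallel arcs are allowed unless the graph is called simple. Let $\mathcal P\neq\emptyset$ be the set of incidence vectors of simple $s$–$t$ paths, and let $X_{st}\subseteq[0,1]^A$ be the polytope of unit $s$–$t$ flows. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

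Absorbing $c$ into the diagonal, we call a symmetric, entrywise nonnegative, positive semidefinite matrix $M$ a *convex instance*. We write
$$f_M(x)=x^\top Mx,\qquad OPT(M)=\min_{x\in\mathcal P}f_M(x).$$

We use the standard model of [2, 5]. A *linear relaxation* of a nonempty set $\mathcal S\subseteq\mathcal P$ consists of

- a polyhedron $K$, of any dimension, and a point $\bar x\in K$ for every $x\in\mathcal S$;
- for every convex instance $M$, an affine function $\varphi_M$ with $\varphi_M(\bar x)=f_M(x)$ for all $x\in\mathcal S$.

Its *size* is the number of inequalities describing $K$; equations are not counted. Its *bound* is $LB(M)=\inf_K\varphi_M$. The polyhedron may depend on the graph in any way, and $\varphi_M$ may depend on $M$ in any way.

Outside Section 5 we take $\mathcal S=\mathcal P$. The *gap* is the infimum of all $\rho\ge1$ such that $OPT(M)\le\rho\,LB(M)$ for every convex instance.

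The following is the usual factorization argument [2, 23].

**Lemma 2.1.** *For every linear relaxation of size $R$ there are nonnegative functions $g_0=1,g_1,\dots,g_R$ on $\mathcal S$ such that $LB(M)\ge\gamma$ implies*
$$f_M-\gamma\in\operatorname{cone}(g_0,\dots,g_R).\tag{1}$$
*Conversely, given such functions, there is a relaxation of size $R$ for which (1) implies $LB(M)\ge\gamma$.*

*Proof.* Let $g_j(x)$ be the slack of the $j$th inequality at $\bar x$, and apply Farkas' lemma to $\varphi_M-\gamma$. For the converse, take
$$K=\Big\{\pi\in\mathbb R^{\mathcal S}:\ \sum_x\pi_x=1,\ \ \sum_x\pi_xg_j(x)\ge0\ \ \forall j\in[R]\Big\},$$
with unit vectors as the points $\bar x$ and $\varphi_M(\pi)=\sum_x\pi_xf_M(x)$. □

Some constraints of the MILP in [20] contain cost coefficients. The model covers its bound nevertheless, as the next observation shows; compare [12].

**Proposition 2.2.** *Suppose every arc lies on an $s$–$t$ path. One linear relaxation of size at most $4m^2$ dominates the diagonal bound, the Gilmore-Lawler bound, all iterated reformulation bounds, and the continuous MILP bound of [20].*

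*Proof.* Call $x_e$ and $1-x_e$ literals. Let $\mathcal C$ be the cone of functions on $\mathcal P$ generated by products of two literals. It contains the literals and the constant 1. By Farkas' lemma, it contains $g$ and $(1-x_e)g$ for every affine $g$ that is nonnegative on $X_{st}$. It also contains $x_eg$ for every affine $g$ that is nonnegative on $X_{st}\cap\{x_e=1\}$. By Lemma 2.1, it suffices to show $f_M-\gamma\in\mathcal C$ for each bound $\gamma$.

The diagonal and reformulation bounds write $f_M(x)=x^\top\tilde Qx+\tilde c^\top x$ on $\mathcal P$ with $\tilde Q\ge0$, and set $\gamma=\min_{X_{st}}\tilde c^\top x$. Both $x^\top\tilde Qx$ and $\tilde c^\top x-\gamma$ lie in $\mathcal C$.

Let $Q_e$ be row $e$ of $Q$, and let $\underline z_e$ be the minimum of $Q_ex$ over $X_{st}\cap\{x_e=1\}$. For the Gilmore-Lawler bound $\gamma=\min_{X_{st}}(c+\underline z)^\top x$ we have
$$f_M(x)-\gamma=\sum_ex_e(Q_ex-\underline z_e)+\big((c+\underline z)^\top x-\gamma\big)\in\mathcal C.$$

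In the MILP, give the continuous variable of arc $e$ the value $x_e(c_e+Q_ex)$. The objective becomes $f_M(x)$. The slacks become literals, the functions $x_e(Q_ex-\underline z_e)$, and the functions $(1-x_e)(\overline z_e-Q_ex)$, where $\overline z_e$ is an upper bound for $Q_ex$ on $X_{st}$. All of these lie in $\mathcal C$, so linear programming duality completes the proof. □

## 3. Lower Bounds for Linear Relaxations

### 3.1. The Hard Instances

A *block of width $w$* is an acyclic graph with an entry, an exit, and exactly $w$ paths between them, called *routes*. Every arc lies on a route, and every route has a designated *marked* arc that lies on no other route. The simplest block consists of $w$ parallel arcs. An *$(L,w)$-chain* is a series composition of $L$ such blocks. The graph in the APX-hardness proof of [20] is a chain of width two.

For an even integer $q\ge2$ and a real number $\tau\ge2$, set
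$$\lambda=16\tau^2,\qquad p=q\log(4\tau),\qquad\delta=2^{-p}=\lambda^{-q/2},\qquad b=\lceil p^2q^2\lambda^3\rceil,\qquad w=bq.\tag{2}$$

**Theorem 3.1.** *Let $G$ contain an $(L,w)$-chain from $s$ to $t$, where $L\ge q$ and $w$ is given by (2). Every linear relaxation whose size $R$ satisfies $3L(R+1)<\tau^q$ has gap at least $L/(2q)$.*

We first describe the instances. Label the routes of each block by $\Sigma=[b]\times\mathbb Z_q$. A path in the chain is then identified with an element $x=(a,\sigma)\in\Sigma^L$, where $a\in[b]^L$ and $\sigma\in\mathbb Z_q^L$.

There is one instance for each table $y\in\mathbb Z_q^{[L]\times[b]}$. In block $i$, the marked arc of route $(a_i,\sigma_i)$ receives the *color*
$$z_i(y,x)=y_{i,a_i}+\sigma_i\in\mathbb Z_q.$$
Set $M^y_{ee'}=1$ if $e$ and $e'$ are marked arcs of the same color, including the case $e=e'$. Set $M^y_{ee}=L^2$ if $e$ is outside the chain. All other entries are zero.

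The matrix $M^y$ is a direct sum of all-ones matrices and a nonnegative diagonal matrix, so it is a convex instance. A path in the chain costs $F(z(y,x))$, where
$$F(z)=\sum_{i,j\in[L]}\mathbf 1[z_i=z_j]=\sum_{c\in\mathbb Z_q}\big|\{i:z_i=c\}\big|^2\in[L^2/q,\,L^2].$$
Every other path costs at least $L^2$. Hence
$$OPT(M^y)\ge L^2/q.\tag{3}$$

Any $q$ blocks can receive distinct colors, so an argument that inspects only $q$ blocks at a time can certify only the $L$ diagonal terms of $F$. We show that a small relaxation does little better for most tables $y$.

### 3.2. Approximation by Local Functions

Let $y$ and $x$ be independent and uniform. Then $z(y,x)$ is uniform, it is independent of $x$, and it is independent of $y$. For functions $u$ of $y$ and $v$ of $x$, define
$$h_{u,v}(z)=\mathbb E\,[\,u(y)v(x)\mid z(y,x)=z\,].$$
We use the same notation when $[L]$ is replaced by a subset $J$. Let $\mathcal J$ be the cone of sums of nonnegative functions on $\mathbb Z_q^L$, each depending on at most $q$ coordinates.

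**Lemma 3.2.** *For all $u,v$ with values in $[0,1]$ there is $g\in\mathcal J$ with $\|h_{u,v}-g\|_\infty\le3\delta$.*

This is a variant of the approximation theorems in [9, 15]. The proof combines the density-restoring partition of [10] with a Fourier estimate of the kind used for XOR functions; see [8].

The *density* of a set is its probability under the uniform measure. For $\omega\in\mathbb Z_q^N$, let $|\omega|$ be the number of nonzero entries, and put
$$\chi_\omega(z)=e^{2\pi\mathrm i\langle\omega,z\rangle/q},\qquad \hat g(\omega)=\mathbb E[g\overline{\chi_\omega}].$$
We use one external result, the hypercontractive inequality [18, Theorem 10.21]. It states that if a real function $g$ on $\mathbb Z_q^N$ is a sum of functions of at most $k$ coordinates each, and $p>2$, then under the uniform measure
$$\|g\|_p\le\big(\sqrt{p-1}\;q^{1/2-1/p}\big)^k\|g\|_2\le(pq)^{k/2}\|g\|_2.$$
It has the following standard consequence.

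**Lemma 3.3.** *If $u:\mathbb Z_q^N\to[0,1]$ has mean $\alpha$, then $\sum_{|\omega|=k}|\hat u(\omega)|^2\le\alpha^{2-2/p}(pq)^k$.*

*Proof.* The function $g=\sum_{|\omega|=k}\hat u(\omega)\chi_\omega$ is real. Hölder's inequality gives
$$\|g\|_2^2=\mathbb E[ug]\le\|u\|_{p/(p-1)}\|g\|_p\le\alpha^{1-1/p}(pq)^{k/2}\|g\|_2.\qquad□$$

Call a nonempty set $B\subseteq\Sigma^J$ *spread* if a uniform $x\in B$ satisfies $\Pr[x_S=\xi]\le(\lambda/w)^{|S|}$ for all $S\subseteq J$ and $\xi\in\Sigma^S$.

**Lemma 3.4.** *Let $B\subseteq\Sigma^J$ be spread with density $\beta$, and let $u:\mathbb Z_q^{J\times[b]}\to[0,1]$ have mean $\alpha$. Then $h=h_{u,\mathbf 1_B}$ has mean $\alpha\beta$, and for every $k\ge1$,*
$$\sum_{|\omega|=k}|\hat h(\omega)|\le(\alpha\beta)^{1-1/p}\lambda^{-k}.$$

*Proof.* The mean is $\alpha\beta$ because $x$ and $y$ are independent. For $a\in[b]^J$, let $v_a$ be the indicator of $\{\sigma:(a,\sigma)\in B\}$, and let $\beta_a$ be its mean. Thus $\mathbb E_a\beta_a=\beta$.

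Let $\omega$ have support $S$ with $|S|=k$. For $c\in[b]^S$, define $\omega^c\in\mathbb Z_q^{J\times[b]}$ to have entry $\omega_i$ at $(i,c_i)$ for $i\in S$, and zero elsewhere. Splitting according to the value of $a_S$ gives
$$\hat h(\omega)=\mathbb E\big[u(y)\mathbf 1_B(x)\overline{\chi_\omega(z(y,x))}\big]=\sum_{c\in[b]^S}\hat u(\omega^c)\,T(\omega,c),$$
where $T(\omega,c)=\mathbb E_a\big[\mathbf 1[a_S=c]\,\hat v_a(\omega)\big]$.

By the Cauchy-Schwarz inequality, omitting terms with $\beta_a=0$,
$$|T(\omega,c)|^2\le\mathbb E_a\big[\mathbf 1[a_S=c]\,\beta_a\big]\cdot\mathbb E_a\big[\mathbf 1[a_S=c]\,|\hat v_a(\omega)|^2/\beta_a\big].$$
The first factor equals $\beta\Pr_{x\in B}[a_S=c]$. Since $B$ is spread, it is at most $\beta q^k(\lambda/w)^k=\beta(\lambda/b)^k$. Sum over $c$ and $\omega$, apply Lemma 3.3 to each $v_a$, and use Jensen's inequality:
$$\sum_{|\omega|=k}\sum_c|T(\omega,c)|^2\le\beta\Big(\frac{\lambda pq}b\Big)^k\,\mathbb E_a\beta_a^{1-2/p}\le\beta^{2-2/p}\Big(\frac{\lambda pq}b\Big)^k.$$

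The map $(\omega,c)\mapsto\omega^c$ is injective and $|\omega^c|=k$. Lemma 3.3 therefore also gives
$$\sum_{|\omega|=k}\sum_c|\hat u(\omega^c)|^2\le\alpha^{2-2/p}(pq)^k.$$
A second application of Cauchy-Schwarz bounds the sum in the lemma by $(\alpha\beta)^{1-1/p}\big(pq\sqrt{\lambda/b}\big)^k$. By (2), $pq\sqrt{\lambda/b}\le1/\lambda$. □

*Proof of Lemma 3.2.* The set of functions $v$ for which the assertion holds is convex, so we may assume $v=\mathbf 1_B$.

*Step 1: partitioning $B$.* Start with $B'=B$. While $B'$ has density at least $\delta$, choose an inclusion-maximal set $I\subseteq[L]$ for which some $\xi\in\Sigma^I$ satisfies
$$\Pr_{x\in B'}[x_I=\xi]\ge(\lambda/w)^{|I|}.$$
Such a set exists because the empty set satisfies the condition. Remove the part $C=\{x\in B':x_I=\xi\}$ from $B'$.

The final remainder has density less than $\delta$. Since $x$ is independent of $z$, it contributes between 0 and $\delta$ to $h_{u,v}$ at every point. It therefore suffices to approximate $h_{u,\mathbf 1_C}$ by an element of $\mathcal J$ within $2\kappa\delta$, for each part $C$ of density $\kappa$.

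*Step 2: the Fourier coefficients of one part.* Let $J=[L]\setminus I$, and let $C'\subseteq\Sigma^J$ be the projection of $C$. It is spread by the maximality of $I$. Its density is
$$\beta=w^{|I|}\kappa\ge\lambda^{|I|}\delta.$$
Since $\beta\le1$, we have $|I|\le q/2$. Since $\beta\ge\delta$, we have $\beta^{-1/p}\le2$.

Fix $\zeta\in\mathbb Z_q^I$. Let $u_\zeta(y_J)$ be the average of $u(y_I,y_J)$ over those $y_I$ that give the routes $\xi$ the colors $\zeta$, and let $\alpha$ be the mean of $u_\zeta$. Conditionally on $z$, different blocks are independent and $x_I$ is uniform. Hence
$$H_\zeta(z_J):=h_{u,\mathbf 1_C}(\zeta,z_J)=w^{-|I|}\,h_{u_\zeta,\mathbf 1_{C'}}(z_J).$$
By Lemma 3.4, $H_\zeta$ has mean $\kappa\alpha$, and
$$\sum_{|\omega|=k}|\hat H_\zeta(\omega)|\le2\kappa\,\alpha^{1-1/p}\lambda^{-k}\qquad(k\ge1).\tag{4}$$
In particular, $\sum_{\omega\ne0}|\hat H_\zeta(\omega)|\le\kappa\alpha^{1-1/p}/2$.

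*Step 3: approximating one part.* If $\alpha<\delta$, then $\alpha^{1-1/p}\le2\delta$, so $\|H_\zeta\|_\infty\le2\kappa\delta$. In this case put $g_\zeta=0$.

If $\alpha\ge\delta$, then $\alpha^{1-1/p}\le2\alpha$, so $\sum_{\omega\ne0}|\hat H_\zeta(\omega)|\le\kappa\alpha$. Let $g_\zeta$ be the truncation of the Fourier series of $H_\zeta$ to $|\omega|\le q/2$. It can be written as
$$g_\zeta=\Big(\kappa\alpha-\sum_{0<|\omega|\le q/2}|\hat H_\zeta(\omega)|\Big)+\sum_{0<|\omega|\le q/2}\Big(|\hat H_\zeta(\omega)|+\operatorname{Re}\big(\hat H_\zeta(\omega)\chi_\omega\big)\Big).$$
This is a sum of nonnegative functions of at most $q/2$ coordinates each. By (4),
$$\|H_\zeta-g_\zeta\|_\infty\le2\kappa\sum_{k>q/2}\lambda^{-k}\le\kappa\delta.$$

As $|I|\le q/2$, the function $\sum_\zeta\mathbf 1[z_I=\zeta]\,g_\zeta(z_J)$ belongs to $\mathcal J$. It is within $2\kappa\delta$ of $h_{u,\mathbf 1_C}$ at every point. □

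### 3.3. A Signed Average Without Repeated Colors

Uniform injective colorings are the usual Sherali-Adams solution for the pigeonhole principle; see [6]. We need to extend this solution to *all* functions on $\mathbb Z_q^L$, with a norm that does not depend on $L$. Ryser's inclusion-exclusion formula [22] does so, by expressing it as a signed mixture of product measures in the sense of [13]. Define
$$\Lambda(g)=\sum_{\emptyset\ne C\subseteq\mathbb Z_q}(-1)^{q-|C|}\,\frac{|C|^q}{q!}\;\mathbb E_{z\in C^L}\,g(z).$$

**Lemma 3.5.** *Let $L\ge q$. Then $|\Lambda(g)|\le4^q\|g\|_\infty$ for every $g$. If $g$ depends only on the coordinates in a set $S$ of size $q$, then $\Lambda(g)$ is the average of $g$ over all bijections $S\to\mathbb Z_q$.*

*Proof.* We have $\sum_C|C|^q/q!\le\sum_Ce^{|C|}\le(1+e)^q\le4^q$, which proves the first claim.

If $g$ depends only on $S$, then $|C|^q\,\mathbb E_{z\in C^L}g(z)=\sum_{\zeta\in C^S}g(\zeta)$. The coefficient of $g(\zeta)$ in $\Lambda(g)$ is therefore
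$$\frac1{q!}\sum_{C\supseteq\zeta(S)}(-1)^{q-|C|}.$$
This equals $1/q!$ if $\zeta$ is onto, and zero otherwise. □

**Example 3.1.** *For $q=2$, we get $\Lambda(g)=2\,\mathbb Eg-\frac12g(0,\dots,0)-\frac12g(1,\dots,1)$. The event that two given blocks have the same color receives weight $1-\frac12-\frac12=0$, however large $L$ is.*

By Lemma 3.5, $\Lambda$ is nonnegative on $\mathcal J$, and
$$\Lambda(1)=1,\qquad\Lambda(\mathbf 1[z_i=c])=1/q,\qquad\Lambda(\mathbf 1[z_i=z_j])=0\quad(i\ne j).\tag{5}$$
Together with Lemma 3.2, this gives
$$\Lambda(h_{u,v})\ge-3\delta\,4^q=-3\tau^{-q}\tag{6}$$
for all $u,v$ with values in $[0,1]$. We now apply the hyperplane separation argument, as in [21].

**Lemma 3.6.** *Let $L\ge q$ and $\Phi:\mathbb Z_q^L\to\mathbb R$. Suppose that $\Phi-\gamma\le U$ and $\gamma-\Lambda(\Phi)\ge\Delta$, where $U,\Delta>0$. Let $g_0,\dots,g_R$ be nonnegative functions on $\Sigma^L$. Then the set*
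$$Y=\{y:\ \Phi(z(y,\cdot))-\gamma\in\operatorname{cone}(g_0,\dots,g_R)\}$$
*has density at most $3(R+1)\,U\tau^{-q}/\Delta$.*

*Proof.* Discard any $g_j$ that is identically zero, and scale the others to have maximum 1. For each $y\in Y$, fix a conic representation. Evaluating it at a maximizer of $g_j$ shows that the coefficient of $g_j$ is at most $U$. Thus there are functions $u_j$ with values in $[0,1]$ such that
$$\mathbf 1_Y(y)\big(\Phi(z(y,x))-\gamma\big)=U\sum_ju_j(y)g_j(x)\qquad\text{for all }x,y.$$

Let $\eta$ be the density of $Y$. Since $y$ is independent of $z$, conditioning on $z$ gives $\eta(\Phi-\gamma)=U\sum_jh_{u_j,g_j}$. Applying $\Lambda$ and (6) yields $-\eta\Delta\ge-3(R+1)U\tau^{-q}$. □

*Proof of Theorem 3.1.* Restrict the functions from Lemma 2.1 to the paths in the chain. By (5), $\Lambda(F)=L$. Apply Lemma 3.6 with $\Phi=F$, $\gamma=2L$, $\Delta=L$ and $U=L^2$. The fraction of tables $y$ with $LB(M^y)\ge2L$ is at most $3L(R+1)\tau^{-q}<1$. So some table has $LB(M^y)<2L$, and (3) gives the claimed gap. □

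### 3.4. Multigraphs, Simple Graphs, and Grids

Let $G_n$ consist of $n$ nodes in a row from $s$ to $t$, with $n^9$ parallel arcs from each node to the next. This graph is series-parallel and has fewer than $n^{10}$ arcs.

**Theorem 3.7.** *For all sufficiently large $n$ and all integers $1\le r\le n$, every linear relaxation of size at most $n^r$ on $G_n$ has gap at least $n/(13r)$.*

*Proof.* Take $L=n-1$, $q=2r+4$ and $\tau=\sqrt n$. Then $L/(2q)\ge(n-1)/(12r)\ge n/(13r)$. If $q>L$, this is less than 1 and there is nothing to prove.

Otherwise (2) gives $w=O(n^8\log^2n)$, so $G_n$ contains an $(L,w)$-chain. Moreover, $3L(n^r+1)<n^{r+2}=\tau^q$. Theorem 3.1 applies. □

In a simple graph, wide blocks use up nodes. It therefore matters that the width in (2) does not depend on $L$.

**Theorem 3.8.** *Every linear relaxation of size at most $R$, where $R\ge n$, has gap*

1. *$\Omega(n/\log^{7/2}R)$ on the graph with node set $[n]$, all arcs $(i,j)$ with $i<j$, and terminals $1$ and $n$;*
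2. *$\Omega(k/\log^6R)$ on the grid with $n=k\times k$ nodes, arcs directed rightwards and upwards, and terminals in the lower left and upper right corners.*

*Proof.* Take $\tau=2$, and let $q$ be the least even integer with $2^q>3n(R+1)$. Then $q=O(\log R)$ and $w=9\cdot2^{18}q^5$.

For the first graph, form a block from an entry, two layers of at most $\lceil\sqrt w\rceil$ nodes each, and an exit. Put exactly $w$ marked arcs from the first layer to the second. Join the entry to their tails, and their heads to the exit. The graph contains an $s$–$t$ chain of
$$L=\Big\lfloor\frac{n-1}{2\lceil\sqrt w\rceil+1}\Big\rfloor\tag{7}$$
such blocks, which we denote by $C_{n,q}$. If $L\ge q$, Theorem 3.1 gives gap at least $L/(2q)=\Omega(n/q^{7/2})$. If $L<q$, then $n=O(q^{7/2})$ and the claim is trivial.

In the grid, take as a block a ladder of two rows and $w$ columns, entered at the lower left and left at the upper right. It has $w$ routes, each marked by its vertical arc. Place $L=\lfloor(k-1)/(w-1)\rfloor$ ladders corner to corner, starting at $s$, and extend the last one by a fixed path to $t$. If $L\ge q$, Theorem 3.1 gives gap $\Omega(k/q^6)$. Otherwise $k=O(q^6)$ and the claim is trivial. □

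## 4. Relaxations with Small Gap

### 4.1. A Matching Linear Relaxation

We next show that Theorem 3.7 is tight. The relaxation is of Sherali-Adams type. Its rounding conditions on intermediate positions of the path, an idea used in [16, 17].

**Theorem 4.1.** *For every graph and every integer $1\le r\le n$, there is a linear relaxation of size at most $(n(m+1))^{2r}$ and gap at most $2n/r$.*

*Proof.* Add a loop at $t$, and use it to extend every path to a walk $(e_1,\dots,e_n)$ with exactly $n$ arcs. For every $S\subseteq[n]$ with $|S|\le2r$, the relaxation contains a probability distribution $\pi_S$ on the restrictions to $S$ of $s$–$t$ walks with $n$ arcs. These distributions must have consistent marginals. The only inequalities are the nonnegativity constraints. There are at most $n^{2r}$ sets $S$, each with at most $(m+1)^{2r}$ variables. A path is represented by point masses.

Write $M_{ee'}=\langle v_e,v_{e'}\rangle$, and assign the zero vector to the loop. The objective is $\varphi_M=D+O$, where
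$$D=\sum_i\mathbb E_{\pi_{\{i\}}}\|v_{e_i}\|^2,\qquad O=\sum_{i\ne j}\mathbb E_{\pi_{\{i,j\}}}\langle v_{e_i},v_{e_j}\rangle\ge0.$$

Fix a feasible solution and let $S_0=\{\lceil jn/r\rceil:1\le j<r\}$. The positions outside $S_0$ form intervals of length at most $n/r$. Draw the arcs in the positions $S_0$ from $\pi_{S_0}$, and condition on the outcome. This gives consistent distributions $\pi'_S$ for all $|S|\le r+1$. The corresponding quantities $D'$ and $O'$ have expectations $D$ and $O$.

Now sample a walk as the Markov chain whose consecutive pairs have the distributions $\pi'_{\{i,i+1\}}$. It runs from $s$ to $t$, and its $i$th arc has distribution $\pi'_{\{i\}}$. The arcs in the positions $S_0$ are fixed, so different intervals are independent. Let $\mu=\mathbb E\sum_iv_{e_i}$. Adding the variances of the intervals and applying Cauchy-Schwarz within each gives
$$\mathbb E\Big\|\sum_iv_{e_i}\Big\|^2\le\|\mu\|^2+\frac nrD'.$$

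To bound $\|\mu\|^2$, choose a uniform $r$-element set $S\subseteq[n]$ and draw $(e_i)_{i\in S}$ from $\pi'_S$. The vector $Z=\frac nr\sum_{i\in S}v_{e_i}$ has mean $\mu$. Therefore
$$\|\mu\|^2\le\mathbb E\|Z\|^2=\frac nrD'+\frac{n(r-1)}{r(n-1)}O'\le\frac nrD'+O'.$$

Averaging over the first draw, the walk has expected cost at most $\frac{2n}rD+O\le\frac{2n}r\varphi_M$. Deleting its cycles does not increase the cost, because $M\ge0$. □

On $G_n$ this relaxation has size at most $n^{22r}$. Hence, for large $n$ and $22\le r\le n$, the smallest gap achievable on $G_n$ with $n^r$ inequalities lies between $n/(13r)$ and $88n/r$.

### 4.2. A Semidefinite Relaxation

Consider the following standard relaxation; see [11] for relaxations of this type.
$$\text{SDP:}\qquad\min\Big\{\langle M,X\rangle:\ x\in X_{st},\ \operatorname{diag}X=x,\ X\ge0,\ X\succeq xx^\top\Big\}.$$
Its constraints, too, do not depend on the costs.

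**Theorem 4.2.** *SDP has gap at most 4 on every chain $C_{n,q}$. Consequently, for each fixed $0<\epsilon<1$ and all large $n$, there is a simple acyclic graph with at most $n$ nodes on which SDP has gap at most 4, while every linear relaxation with gap at most $n^{1-\epsilon}$ has size $2^{\Omega(n^{2\epsilon/7})}$.*

*Proof.* Let $(x,X)$ be feasible. In each block, the flow $x$ is a convex combination of routes. Sample one route per block accordingly, independently across blocks. Every route has three arcs, so the variance estimate from the previous proof bounds the expected cost by
$$x^\top Mx+3\sum_eM_{ee}x_e.$$
We have $x^\top Mx\le\langle M,X\rangle$ because $M\succeq0$ and $X\succeq xx^\top$. We have $\sum_eM_{ee}x_e\le\langle M,X\rangle$ because $M,X\ge0$. This proves the first claim.

For the second, take $\tau=2$ and $q=2\lceil cn^{2\epsilon/7}\rceil$, with a sufficiently small constant $c>0$. By (7), $L/(2q)>n^{1-\epsilon}$, and in particular $L\ge q$. By Theorem 3.1, gap at most $n^{1-\epsilon}$ on $C_{n,q}$ requires $R+1\ge2^q/(3L)$. □

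With $q=O(\log R)$ chosen as in Theorem 3.8, Theorem 3.1 likewise gives gap $\Omega(n/\log^{7/2}R)$ on $C_{n,q}$ itself.

## 5. Lower Bounds for Branch-and-Bound

A *subproblem* is a nonempty set of paths obtained from $\mathcal P$ by fixing some arc variables. A *scheme of size $R$* assigns to each subproblem, regarded as a set of paths, a linear relaxation of size at most $R$. Different subproblems may receive unrelated relaxations.

A *branching tree* has root $\mathcal P$. Each inner node is split into two nonempty subproblems by the conditions $x_e=0$ and $x_e=1$. The tree may depend on the costs in any way. A leaf is credited with the largest bound found at it or at one of its ancestors, and the tree *certifies* the smallest value credited to a leaf.

On acyclic graphs, the Branch-and-Bound algorithm of [20] is dominated by a scheme of size $4m^2$. Its branching on the next arc is a sequence of binary branchings with the same leaves. At each node it substitutes the fixed arcs into a reformulation with $\tilde Q\ge0$ and drops the remaining quadratic terms, so the proof of Proposition 2.2 applies to the subproblem.

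**Theorem 5.1.** *There is a constant $c>0$ with the following property. Let $R\ge n\ge2$ and $T\ge2$, and suppose that*
$$\theta:=\log R+\log T\cdot\log n\le c\,n^{2/9}.$$
*Then there is a simple acyclic graph with at most $n$ nodes on which every scheme of size $R$ has a convex instance $M$, with $OPT(M)>0$, such that every branching tree with at most $T$ leaves certifies at most $O(\theta^{7/2}/n)\cdot OPT(M)$.*

*Proof.* Let $D=\lceil\log T\rceil$ and $\tau=2$. Let $q$ be the least even integer with
$$2^q>3n(R+1)\,n^{2D}.$$
Then $D\le q=O(\theta)$. We use the graph $C_{n,q}$. If $c$ is small enough, (7) gives $L\ge q^2$ and $L=\Omega(n/q^{5/2})$.

Consider a subproblem $\mathcal S$ defined by at most $D$ fixings. The fixed arcs lie in a set $I$ of at most $D$ blocks. Choose a path in $\mathcal S$, and let $\xi$ be its routes in these blocks. Every path with $x_I=\xi$ then belongs to $\mathcal S$. Put $J=[L]\setminus I$, and note that $|J|\ge q^2-q\ge q$.

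Fix $y_I$, which determines the colors $\zeta$ of the routes $\xi$. The paths with $x_I=\xi$ cost $\Phi(z_J)=F(\zeta,z_J)$. By (5), applied to the coordinates in $J$,
$$\Lambda(\Phi)\le|I|^2+\frac{2|I||J|}q+|J|\le4L.$$
Restrict the functions of Lemma 2.1 for $\mathcal S$ to these paths, and apply Lemma 3.6 on $J$ with $\gamma=5L$, $\Delta=L$ and $U=L^2$. Averaging over $y_I$, we find that the bound of $\mathcal S$ reaches $5L$ for at most a fraction $3L(R+1)2^{-q}$ of all tables $y$.

At most $(2m+1)^D\le n^{2D}$ subproblems are defined by at most $D$ fixings. By the choice of $q$, there is a single table $y$ for which all of them have bound less than $5L$.

Every branching tree with at most $T$ leaves has a leaf at depth at most $D$. For $M^y$, this leaf and all its ancestors have bound less than $5L$. By (3), the tree certifies less than $(5q/L)\,OPT(M^y)$, and $q/L=O(\theta^{7/2}/n)$. □

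In particular, polynomial-size relaxations combined with polynomial-size trees leave a gap of $\Omega(n/\log^7n)$.

## 6. Conclusion

For linear relaxations with cost-independent constraints, the factor $n$ of Rostami et al. is optimal at polynomial size, up to a constant. On multigraphs with polynomially many arcs, improving it by a factor of order $r$ takes $n^{\Theta(r)}$ inequalities in the worst case. At polynomial size, a nearly linear gap persists on simple graphs and under branching on arcs.

These results bound the size of formulations and do not assert computational hardness. Each instance $M^y$ is easy to solve directly. The results also do not cover arbitrary cuts generated from the cost matrix, such as gradient cuts. We have not optimized the constants, and the exact power of the logarithm on simple graphs remains open.
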